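# The Critical Evaluation Budget of Reward Profiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward profiling stabilizes a policy gradient method by spending extra rollouts to check each update, and it continues training only from policies that pass. Its authors argued that the check does not slow learning, and suggested that a critical evaluation budget exists. We determine that budget, and the whole trade-off around it, for smooth concave returns in a stochastic oracle model. Stochastic gradient ascent reaches accuracy $\epsilon$ with order $\epsilon^{-2}$ training rollouts. We prove that a method which guarantees monotonic improvement on smooth returns, and has $M$ evaluation rollouts, needs
$$\tilde\Theta\big(\min\{\epsilon^{-3},\ \epsilon^{-2}+\epsilon^{-10}/M^2\}\big)$$
training rollouts. Evaluation therefore buys nothing below $M\approx\epsilon^{-7/2}$ and removes the slowdown at $M\approx\epsilon^{-4}$. The lower bound covers all randomized algorithms, and a new profiling rule attains it up to logarithmic factors. Rules that only accept, reject or shorten the latest gradient step need order $\epsilon^{-3}$ training rollouts even when evaluation is exact and free.

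## 1 Introduction

Policy gradient (PG) methods improve a parameterized policy by following gradients estimated from rollouts. The estimates are noisy, so an update can make the policy worse.

Ahmed et al. (2025) proposed a simple remedy called *reward profiling*. Its Lookback rule estimates the returns of the old and new policies and keeps the better one. Its Mix-up and Three-Points rules bring a blend of the two into the comparison. They argue that profiling gives nearly monotonic improvement without slowing the base method. Their experiments also suggest a *critical evaluation budget*, beyond which further rollouts stop helping. They leave that budget unquantified, and list its adaptive allocation as an open challenge. This raises the following question.

> *How much evaluation does it take to make policy optimization monotone without making it slower, and what is the best speed attainable with less?*

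We answer it for smooth concave returns, where the optimal speed without monotonicity is known and any slowdown can be measured exactly. Our contributions are as follows.

**A profiling rule that keeps every gradient step (§4, §5).** *Shadow Profiling* feeds gradients to an auxiliary iterate that is never rolled back. It then accepts a point that is better than the current policy but deliberately lies past the best point on a line toward that iterate. With high probability its true return never decreases. Its last policy is $\epsilon$-optimal after $\tilde O(\epsilon^{-2})$ training rollouts and $\tilde O(\epsilon^{-4})$ evaluation rollouts. One parameter trades the two budgets against each other.

**The exact trade-off (§6).** A lower bound for all randomized algorithms matches this rule, up to logarithms, at every budget.

| Evaluation rollouts $M$ | Optimal number of training rollouts |
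|---|---|
| $M\lesssim\epsilon^{-7/2}$ | $\epsilon^{-3}$ |
| $\epsilon^{-7/2}\lesssim M\lesssim\epsilon^{-4}$ | $\epsilon^{-10}/M^2$ |
| $M\gtrsim\epsilon^{-4}$ | $\epsilon^{-2}$ |

When both kinds of rollout are counted, monotonicity raises the optimal cost from $\epsilon^{-2}$ to $\epsilon^{-3}$. A polynomial slowdown remains even if drops of size $\epsilon^{1+c}$ are tolerated, for any fixed $c>0$.

**A limit of the original rules (§6).** On the same class, Lookback, Mix-up and Three-Points with exact comparisons still need order $\epsilon^{-3}$ training rollouts. On a three-armed softmax bandit, they can prevent REINFORCE from ever approaching the optimal policy.

## 2 Related Work

Two lines of work certify that an update is an improvement: (*i*) certificates computed from training data, and (*ii*) certificates obtained by evaluating the candidate.

(*i*) **Certificates from training data.** Conservative policy iteration (Kakade and Langford 2002), TRPO (Schulman et al. 2015) and safe policy gradients (Papini et al. 2022) take steps short enough for a local lower bound to apply. Batch-size rules such as the norm test (Byrd et al. 2012) serve the same purpose in optimization. In our setting this approach costs $\tilde O(\epsilon^{-3})$ rollouts. That is the known $M=0$ end of our upper bound.

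(*ii*) **Certificates from evaluation.** Testing a policy before adopting it appears in Thomas et al. (2015), Khanna et al. (2019) and Ahmed et al. (2025). The closest theory concerns stochastic line search, which also samples gradients at the current iterate and values at trial points (Cartis and Scheinberg 2018; Paquette and Scheinberg 2020; Jin et al. 2025; Berahas et al. 2026). Its standard convex analysis uses $O(1/\epsilon)$ iterations, with gradient accuracy of order $\epsilon$ and value accuracy of order $\epsilon^2$. This amounts to $\epsilon^{-3}$ gradient samples and $\epsilon^{-5}$ value samples. We lower both exponents by one. Recent work also treats accelerated search with unreliable oracles (Zhang et al. 2026), common random numbers (Dzahini et al. 2026), and oracle lower bounds for PG without monotonicity (Paczolay et al. 2026). We know of no earlier lower bound that trades gradient samples against value samples for monotone methods.

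In supervised learning, wrappers make learners monotone at little cost (Mhammedi 2021; Bousquet et al. 2022). There the data do not depend on which hypothesis was accepted. That dependence is the source of the cost here.

Our proofs use several earlier ideas. Coupling a gradient step with a mirror step follows Allen-Zhu and Orecchia (2017). Enforcing the coupling by a line search follows Nesterov et al. (2021) and Hinder et al. (2020), who use exact oracles. Weights and batch sizes inversely proportional to the squared gradient norm appear in Levy (2017). Our hard objective adapts smoothed maxima with hidden directions (Guzmán and Nemirovski 2015; Woodworth and Srebro 2016). Placing an alternative just ahead of the learner resembles lower bounds for monotone arm sequences (Chen 2021).

## 3 Preliminaries

Let $J:\mathbb R^d\to\mathbb R$ be the expected return, and assume that $\nabla J$ is $L$-Lipschitz. Let $\Theta$ be the ball of radius $D$ about the origin. A *procedure* holds an *incumbent* $\theta$, initially $0$. It may take three kinds of action, adaptively and in any order.

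- **Train:** observe $\nabla J(\theta)+\xi$ at the incumbent.
- **Evaluate:** observe $J(p)+\zeta$ at any $p\in\Theta$.
- **Accept:** make any $p\in\Theta$ the incumbent.

Each observation is one rollout and has fresh noise, whose law may depend on the point. The noise has mean zero, with $\mathbb E e^{\|\xi\|^2/\sigma^2}\le e$ and $\mathbb E e^{\zeta^2/B^2}\le e$. The procedure knows $L,D,\sigma,B$. It has *budgets* $(N,M)$ if it never uses more than $N$ training rollouts or $M$ evaluation rollouts.

**Assumption 1 (Concavity).** $J$ is concave and $\{\theta:J(\theta)\ge J(0)\}\subseteq\Theta$.

Under Assumption 1 there is a maximizer $\theta^*\in\Theta$, with value $J^*$, and on $\Theta$
$$J^*-J(\theta)\le 2D\|\nabla J(\theta)\|,\qquad \|\nabla J(\theta)\|\le 2LD.\tag{1}$$

Fix $\delta\le1/10$. The following requirements must hold for every admissible noise.

- A procedure is **$\alpha$-safe** if, for every $L$-smooth $J$, with probability at least $1-\delta$ no incumbent's return is more than $\alpha$ below that of an earlier incumbent. It is **monotone** if it is $0$-safe.
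- A procedure is **effective** if, under Assumption 1, its last incumbent satisfies $J^*-J(\theta)\le\epsilon$ with probability at least $1-\delta$.

As in reward profiling, safety may not depend on the structure used to prove convergence. Write
$$\kappa=\frac{LD^2}{\epsilon},\qquad u=\frac{\epsilon^2}{LD^2},\qquad N_0=\frac{\sigma^2D^2}{\epsilon^2},\qquad M_0=\frac{B^2}{u^2}=\frac{B^2L^2D^4}{\epsilon^4},\qquad \Lambda=\ln\frac\kappa\delta .$$
Up to a constant, $u$ is the gain that one exact gradient step guarantees when the optimality gap is $\epsilon$.

The letters $c,C$ denote positive absolute constants. Throughout, $\epsilon$ is small enough that $\kappa\ge C$ and $\epsilon\le\min\{\sigma^2/L,B\}$. Hence $N_0\ge\kappa$ and $M_0\ge\kappa^2$. Without safety, averaged stochastic gradient ascent is effective with $\tilde O(N_0)$ training rollouts and no evaluation (Lan 2012).

**Remark 1.** Training only at the incumbent is what it means to roll back a rejected update. It is the protocol of Algorithm 1 in Ahmed et al. (2025) and of stochastic line search. A method allowed to train at unaccepted policies can run unchecked and compare only its final answer. Our lower bounds do not apply to such a method.

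## 4 Shadow Profiling Framework

The framework uses two estimators.

- $\mathrm{Grad}(r)$ averages $\lceil C\sigma^2r^{-2}\ln(8j^2/\delta)\rceil$ training rollouts.
- $\mathrm{Diff}(p,r)$ estimates $J(p)-J(\theta)$ from $\lceil CB^2r^{-2}\ln(8j^2/\delta)\rceil$ evaluation rollouts at each of the two points.

Here $j$ is the position of the call among all estimator calls.

Besides the incumbent, we maintain a *shadow* $z$. It takes a projected gradient step in every round, using a gradient sampled at the incumbent. Such a gradient points the shadow toward $\theta^*$ provided that
$$\langle\nabla J(\theta),\,z-\theta\rangle\le\epsilon/2.\tag{2}$$
The purpose of each acceptance is to restore (2) without lowering the return.

Maximizing $J$ along a line toward $z$ would do this, but locating a maximizer requires very precise values. Suppose instead that we know a point $y$ with $J(y)\ge J(\theta)+H$. By concavity, every point of the segment $[y,z]$ whose return lies between $J(\theta)$ and $J(y)$ satisfies (2). Comparisons of accuracy $H/8$ suffice to find one, unless $z$ itself can be accepted. We call this move *Leap*.

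If no margin $H$ is large enough to measure affordably, there is little to gain along $[\theta,z]$. Short Mix-up steps, certified by gradients alone, then restore (2) quickly. We call this move *Creep*.

> **Algorithm 1: Shadow Profiling**
>
> **Input:** $k\in[1,\sqrt\kappa]$. Set $\theta=z=0$ and repeat the following round.
>
> 1. For $r=LD,\,LD/2,\,LD/4,\dots$, compute $g=\mathrm{Grad}(r)$ until $\|g\|\ge4r$. Set $G=\|g\|$ and $h=G^2/(4L)$.
> 2. Compute a fresh $\tilde g=\mathrm{Grad}(G/2)$. Set $z\leftarrow\Pi_\Theta(z+\eta\tilde g)$, where $\eta=\epsilon/(8G^2)$.
> 3. If $h\ge ku$, run $\mathrm{Leap}(\theta+g/(2L),\,h)$.
> 4. Otherwise compute $\mathrm{Diff}(\theta+2^{-i}(z-\theta),\,ku)$ for $i=0,\dots,\lceil2\log_2\kappa\rceil$. If one of these points $y$ scores at least $2ku$, run $\mathrm{Leap}(y,ku)$. If none does, run Creep.
>
> **Leap$(y,H)$.** If $\mathrm{Diff}(z,H/8)\ge H/4$, accept $z$ and return. Otherwise set $p=y$ and $q=z$. Repeatedly let $m=(p+q)/2$ and compute $v=\mathrm{Diff}(m,H/8)$. If $v>3H/4$, set $p\leftarrow m$. If $v<H/4$, set $q\leftarrow m$. Otherwise accept $m$ and return.
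>
> **Creep.** While $\langle\mathrm{Grad}(\epsilon/(16D)),\,z-\theta\rangle>3\epsilon/8$, accept $\theta+(z-\theta)/(16\kappa)$.
>
> Stop as soon as an action would exceed a budget or leave $\Theta$.

The *evaluation-free variant* repeats step 1 and accepts $\theta+g/(2L)$.

## 5 Convergence Analysis

We first establish safety, which needs only smoothness. All proofs are in the Appendix.

**Lemma 1 (Concentration).** With probability at least $1-\delta/2$, every estimator call has error at most its tolerance $r$. We call this event $\mathcal A$.

**Lemma 2 (Monotonicity).** Let $J$ be $L$-smooth. On $\mathcal A$:

1. after step 1, $\frac34G\le\|\nabla J(\theta)\|\le\frac54G$ and $J(\theta+g/(2L))\ge J(\theta)+h$;
2. an acceptance in $\mathrm{Leap}(y,H)$ gains at least $H/8$;
3. each acceptance in Creep gains at least $u/128$.

Call a round *active* if it starts with $J^*-J(\theta)>\epsilon$. By Lemma 2, on $\mathcal A$ the active rounds come first.

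**Lemma 3 (Coupling).** Under Assumption 1 and on $\mathcal A$, every active round of the algorithm without budget caps terminates and ends with (2). It makes $O(\log\kappa)$ estimator calls outside Creep, and at most $768k+1$ calls inside it.

Rounds with a small margin $h$ are expensive to certify. They also move the shadow far, so there cannot be many of them.

**Lemma 4 (Few small margins).** Under Assumption 1, with probability at least $1-\delta$, the event $\mathcal A$ holds and the margins of the active rounds satisfy $\sum_s u/h_s\le1152$.

**Theorem 1 (Convergence).** For every $k\in[1,\sqrt\kappa]$, Algorithm 1 is monotone and effective with budgets
$$N=C\Lambda\,k^2N_0,\qquad M=C\Lambda^2M_0/k.$$
The evaluation-free variant is monotone and effective with budgets $(C\Lambda\kappa N_0,\,0)$.

At $k=1$, the training cost is that of unchecked stochastic gradient ascent, up to a logarithm. The guarantee concerns the last policy, and neither budget depends on the dimension.

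## 6 Evaluation Budget Sensitivity

No procedure improves on this trade-off. We prove the lower bound for approximate safety as well.

**Theorem 2 (Lower bound).** Suppose that, in every dimension, some $\alpha$-safe and effective procedure has budgets $(N,M)$. Then $N\ge cN_0$. Moreover, with $a=1+\alpha/u$, every integer $2\le k\le c\sqrt\kappa$ satisfies
$$\frac{a}{k^2}\cdot\frac{N}{N_0}+\frac{(k+a)^3}{k^2}\cdot\frac{M}{M_0}\ \ge\ c.\tag{3}$$

For $\alpha=0$, the hard objective is a gentle slope interrupted by $k$ walls. The way past each wall can be learned only by training near it. Consecutive walls are separated by a gain of order $ku$. Certifying that gain costs either $B^2/(ku)^2$ evaluations or $k$ short steps with $N_0$ gradients each. Summing over the walls gives $M_0/k$ or $k^2N_0$.

Let $N^\star(M)$ be the least $N$ such that, in every dimension, some monotone and effective procedure has budgets $(N,M)$. Theorems 1 and 2 give our main result.

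**Theorem 3 (Critical evaluation budget).** For every $M\ge0$,
$$c\,N_0\,S(M)\ \le\ N^\star(M)\ \le\ C\Lambda^5N_0\,S(M),\qquad S(M)=\min\Big\{\kappa,\ 1+\Big(\frac{M_0}{M}\Big)^2\Big\},$$
where $S(0)=\kappa$.

Thus $M_0=B^2L^2D^4/\epsilon^4$ is the critical budget. Below it the slowdown grows quadratically, until evaluation stops helping at $M_0/\sqrt\kappa$.

**Corollary 1 (Total cost).** Fix $L,D,\sigma,B,\delta$. The least total budget $N+M$ of monotone effective procedures is $\tilde\Theta(\epsilon^{-3})$. For $0\le\alpha\le\epsilon$, procedures that are $\alpha$-safe and effective need
$$N+M=\Omega\Big(\frac1{\epsilon(\alpha+\epsilon^2)}\Big).$$

**Rules that discard rejected steps.** A *gated gradient method* repeatedly chooses a batch size, averages that many fresh gradients into $\hat g$, and moves to $\theta+\eta\hat g$. It may choose any $\eta\in[0,2/L]$ that does not lower $J$. It makes this choice after seeing $\hat g$ and with full knowledge of $J$. This class includes Lookback, Mix-up and Three-Points with exact comparisons, applied to stochastic gradient ascent with any step sizes up to $2/L$.

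**Theorem 4 (Exact comparisons do not suffice).** There is an instance satisfying Assumption 1 on which, with probability at least $0.99$, any given gated gradient method fails to reach an $\epsilon$-optimal point within $c\kappa N_0$ training rollouts.

Without concavity the damage can be permanent.

**Proposition 1 (A softmax trap).** Consider a bandit with deterministic rewards $(1,0.9,0)$ and a softmax policy initially equal to $(0.05,0.9,0.05)$. Apply single-sample REINFORCE updates with arbitrary step sizes in $[0,1/2]$. If no accepted update lowers the true return, the return stays below $0.9$ forever.

Without the check, REINFORCE with any positive constant step size converges almost surely to the optimal arm on this instance (Mei et al. 2024).

## 7 Conclusion and Open Challenges

For smooth concave returns, monotonic improvement without slower training is possible. It requires about $\epsilon^{-4}$ evaluation rollouts, and merely gating gradient steps does not achieve it. At every smaller budget, Theorem 3 gives the optimal slowdown.

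These are worst-case oracle results in high dimension, with independent evaluation noise. Low dimension or common random numbers may reduce the cost. The proof of (3) runs on a concave objective but uses safety on nearby nonconcave ones, so a procedure whose safety may rely on concavity might do better. Matching upper bounds for general $\alpha>0$ remain open, as does an extension of Theorem 1 to nonconcave returns.

# APPENDIX

**Organization.** Section A proves the guarantees of §5. Section B proves the results of §6.

## A Theoretical Guarantees

We use two standard facts about independent mean-zero Euclidean vectors with $\mathbb Ee^{\|\xi_i\|^2/\sigma^2}\le e$ (Juditsky and Nemirovski 2008; Lan, Nemirovski and Shapiro 2012). For all $\beta\in(0,1)$ and all vectors $v$,
$$\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}\xi_i\Big\|>C\sigma\sqrt{\frac{\ln(2/\beta)}n}\Big)\le\beta,\qquad \mathbb Ee^{\langle v,\xi_i\rangle}\le e^{\sigma^2\|v\|^2}.\tag{4}$$
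We analyze the algorithm without budget caps. The capped run is a prefix of that run.

### A.1 Concentration (Proof of Lemma 1)

The points and sample size of the $j$th call are fixed before its rollouts are drawn. By (4), the call fails with conditional probability at most $\delta/(4j^2)$. These probabilities sum to less than $\delta/2$. ∎

### A.2 Monotonicity (Proof of Lemma 2)

Step 1 ends with $\|g-\nabla J(\theta)\|\le G/4$. This gives the norm bounds and $\langle\nabla J(\theta),g\rangle\ge3G^2/4$. By smoothness,
$$J\Big(\theta+\frac g{2L}\Big)-J(\theta)\ge\frac{3G^2}{8L}-\frac{G^2}{8L}=h.$$

Leap accepts only points whose estimated gain is at least $H/4$, and the estimation error is at most $H/8$.

In Creep, $\|z-\theta\|\le2D$, so the inner product is estimated within $\epsilon/8$. An acceptance therefore implies $\langle\nabla J(\theta),z-\theta\rangle\ge\epsilon/4$. With $\lambda=1/(16\kappa)$, the gain is at least $\lambda\epsilon/4-2L\lambda^2D^2=u/128$. ∎

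### A.3 Coupling (Proof of Lemma 3)

Write $\Delta(p)=J(p)-J(\theta)$, where $\theta$ is the incumbent at the start of the round.

*Step 1.* By (1), $\|\nabla J(\theta)\|>\epsilon/(2D)$. The loop stops no later than the first $r\le\|\nabla J(\theta)\|/5$, so it makes $O(\log\kappa)$ calls. Lemma 2 gives $h\ge u/25$.

We also record that the last tolerance satisfies
$$r\ge G/11.\tag{5}$$
If the first test succeeds, then $G\le3LD=3r$. Otherwise the test at $2r$ failed, so $\|\nabla J(\theta)\|<10r$ and $G<11r$.

*Leap.* In both uses, $\Delta(y)\ge H\ge u$. In particular $y\in\Theta$, so every queried point lies in $\Theta$. If $z$ is accepted, (2) is trivial.

Otherwise the bisection maintains $\Delta(p)\ge5H/8$ and $\Delta(q)\le3H/8$. By (1), $\|p-q\|\ge H/(8LD)\ge D/(8\kappa^2)$. This distance starts at most $2D$ and halves at each step, so the bisection ends after $O(\log\kappa)$ calls.

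The accepted point $m$ has $\Delta(m)\le7H/8<\Delta(y)$. Concavity gives $\langle\nabla J(m),y-m\rangle>0$. Since $m$ lies between $y$ and $z$, it follows that $\langle\nabla J(m),z-m\rangle\le0$, which implies (2).

*Creep.* If Creep is called, every grid point in step 4 has $\Delta<3ku$. Let $\lambda^*\in[0,1]$ maximize $\Delta(\theta+\lambda(z-\theta))$, with maximum value $\Delta^*$.

If $\lambda^*\le\kappa^{-2}$, then (1) gives $\Delta^*\le4LD^2\kappa^{-2}=4u$. Otherwise some grid value lies in $(\lambda^*/2,\lambda^*]$, and by concavity its gain is at least $\Delta^*/2$. In both cases $\Delta^*\le6ku$.

Creep stays on this segment and gains at least $u/128$ per acceptance, so it accepts at most $768k$ times. When it stops, the true inner product is at most $3\epsilon/8+\epsilon/8$, which is (2). ∎

### A.4 Few Small Margins (Proof of Lemma 4)

Let $\theta_s,z_s$ be the values at the start of round $s$, and set
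$$X_s=2\eta_s\langle\nabla J(\theta_s)-\tilde g_s,\ \theta^*-z_s\rangle .$$
Set $X_s=\eta_s=0$ if step 2 of that round is never reached.

Both $\eta_s$ and the batch size $n_s\ge\sigma^2\ln(2/\delta)/G_s^2$ are fixed before $\tilde g_s$ is drawn. Put $\lambda=\ln(2/\delta)/(8D^2)$. By (4) and $\eta_sG_s^2=\epsilon/8$,
$$\mathbb E[e^{\lambda X_s}\mid\text{past}]\le\exp\big(16\lambda^2\eta_s^2D^2\sigma^2/n_s\big)\le\exp(\lambda\eta_s\epsilon/4).$$
Ville's inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/2$,
$$\sum_{s\le T}X_s\le\frac\epsilon4\sum_{s\le T}\eta_s+8D^2\qquad\text{for all }T.\tag{6}$$

Assume (6) and $\mathcal A$. Condition (2) holds initially, and by Lemma 3 it holds at the start of every active round. Concavity gives $\langle\nabla J(\theta_s),\theta^*-\theta_s\rangle>\epsilon$ in such a round. Hence $\langle\nabla J(\theta_s),\theta^*-z_s\rangle\ge\epsilon/2$.

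Also $\|\tilde g_s\|\le2G_s$. Since projection is nonexpansive,
$$\|z_{s+1}-\theta^*\|^2\le\|z_s-\theta^*\|^2-\eta_s\epsilon+4\eta_s^2G_s^2+X_s=\|z_s-\theta^*\|^2-\frac{\eta_s\epsilon}2+X_s .$$
Sum over any initial segment of active rounds, and use (6) and $\|\theta^*\|\le D$. This gives $\epsilon\sum_s\eta_s\le36D^2$. Finally, $\epsilon\eta_s=D^2u/(32h_s)$. ∎

### A.5 Proof of Theorem 1

Both algorithms are monotone by Lemmas 1 and 2. For effectiveness, work on the event of Lemma 4. It suffices to show that the active rounds are finite in number and fit within the budgets. After them the gap is at most $\epsilon$, and it cannot increase.

*Number of calls.* At most $1152k$ active rounds have $h_s<ku$. Each other round gains at least $h_s/8$, and $J^*-J(0)\le LD^2/2$. The margins of those other rounds therefore sum to at most $4LD^2$. By Cauchy–Schwarz and Lemma 4, their number is at most
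$$\sqrt{4LD^2\cdot1152/u}\le68\kappa .$$
By Lemma 3, the active rounds make $O(\kappa\log\kappa+k^2)=O(\kappa\log\kappa)$ estimator calls. The logarithm in every sample size is thus $O(\Lambda)$.

*Training.* By (5), steps 1 and 2 of round $s$ cost $O(\Lambda\sigma^2/G_s^2+\log\kappa)$. Since $\sigma^2/G_s^2=N_0u/(4h_s)$, these costs sum to $O(\Lambda N_0+\kappa\log\kappa)=O(\Lambda N_0)$. Creep runs in $O(k)$ rounds and makes $O(k)$ calls in each, at cost $O(\Lambda N_0)$ per call. The total is $O(\Lambda k^2N_0)$.

*Evaluation.* Round $s$ makes $O(\log\kappa)$ comparisons, each with tolerance at least $\max\{h_s,ku\}/8$. Moreover,
$$\sum_s\frac{B^2}{\max\{h_s,ku\}^2}\le\frac{B^2}{ku}\sum_s\frac1{h_s}\le\frac{1152M_0}k .$$
Including rounding, the total is $O(\Lambda^2M_0/k+\kappa\log\kappa)=O(\Lambda^2M_0/k)$.

*The evaluation-free variant.* If the gap is $e>\epsilon$, Lemma 2 and (1) give a gain of at least $e^2/(25LD^2)$. The reciprocal gap therefore grows by at least $1/(25LD^2)$ per round. There are $O(\kappa)$ active rounds, and by (5) each costs $O(\Lambda N_0)$. ∎

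## B Lower Bounds

### B.1 Hidden Coordinates

We may postpone each acceptance until the next training rollout or the end of the run. This replaces the incumbents by a subsequence with the same first and last terms, so it preserves safety and effectiveness. The procedure then *submits*, by evaluating or accepting, at most $Q=N+M+1$ points.

Our instances depend on $m$ distinct *keys*, drawn uniformly from $\{1,\dots,d\}$ and revealed during the run. Call a submitted point *lucky* if its coordinate at some still hidden key exceeds $\rho$ in absolute value. Call an oracle *ideal* if its answers and its decisions to reveal depend on the keys only through those revealed so far.

**Lemma 5.** Suppose that evaluation noise is Gaussian with fixed positive variance, and that submitted points have norm at most $R$. Suppose that, before the first lucky point, the true oracle agrees with an ideal one except that evaluation means differ by at most $A\rho$. If $m,Q,R,A$ do not depend on $d$, then for all small $\rho$ and all sufficiently large $d$, the probability of a lucky point is at most $0.01$.

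*Proof.* Under the ideal oracle, each hidden key is conditionally uniform on at least $d-m$ indices. A submitted point has at most $R^2/\rho^2$ coordinates exceeding $\rho$ in absolute value. A lucky point therefore has probability at most $QmR^2/(\rho^2(d-m))$.

Couple each pair of Gaussian answers optimally. The two runs then agree up to and including the first lucky submission, except with probability $O(M\rho)$, uniformly in $d$. Choose $\rho$ first and then $d$. ∎

### B.2 The Baseline Cost (Proof that $N\ge cN_0$)

Let $m=\lfloor N_0/256\rfloor$, with keys $K_1,\dots,K_m$. Set
$$\theta^*=\frac D{2\sqrt m}\sum_je_{K_j},\qquad J(\theta)=-\frac\nu2\|\theta-\theta^*\|^2,\qquad \nu=\frac{32\epsilon}{D^2}\le L.$$
Assumption 1 holds. A training rollout picks $j$ uniformly, reveals $K_j$, and returns $\nu(\frac12D\sqrt m\,e_{K_j}-\theta)$. This is unbiased, with noise of norm at most $\nu D\sqrt m/2\le\sigma$. Evaluation noise is $\mathcal N(0,B^2/4)$.

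Expand the square in $J$ and drop the hidden terms of $\langle\theta,\theta^*\rangle$. This gives an ideal oracle to which Lemma 5 applies.

If $N\le m/2$ and no point is lucky, at least $m/2$ keys remain hidden, and the final gap is at least
$$\frac\nu2\cdot\frac m2\Big(\frac D{2\sqrt m}-\rho\Big)^2.$$
This tends to $2\epsilon$ as $\rho\to0$, contradicting effectiveness. Hence $N>m/2\ge cN_0$. ∎

### B.3 Proof of Inequality (3)

If $a>k^2$, then (3) follows from B.2. Assume $a\le k^2$.

**Step 1: the objective.** Let $\Gamma=\kappa/(151\cdot81)$. Choose the constant in $k\le c\sqrt\kappa$ so that $\Gamma\ge2k^2$. Write $x=(t,x_1,\dots,x_d)$ and draw keys $K_1,\dots,K_k$. Define
$$F_0(x)=\max\{-t,\ -2\Gamma,\ \|x\|-8\Gamma\},\qquad W_j(x)=t-6kj-\sqrt k\,x_{K_j},$$
$$F_i=\max\{F_0,W_1,\dots,W_i\},\qquad f_i(x)=\min_p\Big\{F_i(p)+\tfrac12\|x-p\|^2\Big\}.$$
Put $F=F_k$ and $f=f_k$.

Each $F_i$ is convex and $\sqrt{2k}$-Lipschitz. By standard properties of the Moreau envelope, $f_i$ is convex, $1$-smooth and $\sqrt{2k}$-Lipschitz, with $F_i-k\le f_i\le F_i$. The minimizing $p$ satisfies $\nabla f_i(x)=x-p$ and $\|x-p\|\le\sqrt{2k}$.

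We will use the following locality property:
$$W_j(x)\le F_i(x)-4k\ \text{ for all }j>i\quad\Longrightarrow\quad\nabla f(x)=\nabla f_i(x).\tag{7}$$
To see it, note that $W_j-F_i$ changes by at most $4k$ between $x$ and $p$. So $F(p)=F_i(p)$. Since $F\ge F_i$, the same $p$ attains the minimum defining $f(x)$.

Consider the point with $t=2\Gamma$, all key coordinates equal to $4\Gamma/\sqrt k$, and all others zero. It has norm below $6\Gamma$, and $F=-2\Gamma$ there. Hence $\min f=-2\Gamma$. Also $f(0)\le F(0)=0$, so $f(x)\le f(0)$ implies $\|x\|\le8\Gamma+k\le9\Gamma$. Therefore
$$J(\theta)=-\frac\epsilon\Gamma\,f\Big(\frac{9\Gamma\theta}D\Big)$$
satisfies Assumption 1. This scaling maps every $151$-smooth function to an $L$-smooth return.

Use training noise $\mathcal N(0,\sigma^2/4)$ in the $t$-coordinate only, and evaluation noise $\mathcal N(0,B^2/4)$. Both are admissible.

From now on we work with $f$ and $x$, so lower values are better. In these units the two noise variances are absolute constants times $N_0$ and $M_0$. Safety allows an increase of at most $\alpha\Gamma/\epsilon\le a$. An $\epsilon$-optimal point has $f\le-\Gamma$, and hence
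$$t\ge\Gamma-k>k^2.\tag{8}$$

**Step 2: revealing keys.** Keys are revealed in order. Suppose that $i<k$ keys have been revealed and $x$ is accepted. Reveal one more key if
$$t-6k(i+1)>F_i(x)-5k.\tag{9}$$
Take $\rho\le1$ and suppose that $x$ is not lucky.

- If (9) fails, then $W_j(x)\le F_i(x)-4k$ for every $j>i$.
- If (9) holds, then $W_j(x)\le W_{i+1}(x)-6k+2\sqrt k\rho\le F_{i+1}(x)-4k$ for every $j>i+1$.

By (7), the true gradient at the incumbent is the gradient of the envelope formed from the revealed keys. The same is true at the initial point.

The value $f(x)$ is a key-independent function of $t$, the ordered key coordinates, and the norm of all other coordinates. For an ideal evaluation, replace the hidden key coordinates by zero and count their contribution in that last norm instead. The result depends only on revealed keys. At a point that is not lucky, it differs from $f(x)$ by at most $\sqrt{2k}\cdot2\sqrt k\rho\le3k\rho$.

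Lemma 5 now applies. Let $\mathbb P$ denote the law of the keys and the run on $f$. Let $\mathcal G$ be the event that the run satisfies its safety guarantee, ends at an $\epsilon$-optimal point, and has no lucky point. For suitable $\rho$ and $d$, we have $\mathbb P(\mathcal G)\ge0.79$.

**Step 3: no long jumps.** We claim that the following holds on $\mathcal G$.

> If all earlier incumbents have $t\le\tau\le k^2$, the next incumbent has $t\le\tau+13k+a$.

By (9) and $F_{k-1}\ge-t$, revealing the last key requires $t>3k^2-5k/2>k^2$. So the number $i$ of revealed keys is less than $k$.

Let $x'$ be the incumbent that revealed $K_i$, or the origin if $i=0$. Write $t'$ for its first coordinate. For $i\ge1$, (9) gives $F_{i-1}(x')<t'-6ki+5k$. Since $x'$ was not lucky, $W_j(x')\le t'-6ki+k$ for $j\ge i$. Thus
$$f(x')\le t'-6ki+5k,$$
and this also holds for $i=0$.

The next incumbent $x$ is not lucky either. By safety,
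$$t-6k(i+1)-k\le W_{i+1}(x)\le f(x)+k\le f(x')+a+k.$$
Hence $t\le t'+13k+a$, which proves the claim.

**Step 4: alternative objectives.** Put $n=\lfloor k^2/a\rfloor\ge k^2/(2a)$ and $\ell=2a+13k$. Define a bump $b$ by $b(0)=0$ and
$$b'(s)=150\min\{s,\,1,\,\ell+1-s\}\qquad(0\le s\le\ell+1).$$
Extend $b$ symmetrically about $\ell+1$, and by zero outside $[0,2\ell+2]$. Then $b'$ is $150$-Lipschitz, and
$$|b'|\le150,\qquad 0\le b\le150\ell,\qquad b(s)\ge75s\ \text{ for }s\in[1,\ell].$$
For $j=0,\dots,n-1$, the function $f^{(j)}(x)=f(x)+b(t-ja)$ is $151$-smooth. Let $\mathbb P_j$ be the law of the keys and the run on $f^{(j)}$, with the same noise laws.

Write $x^0,x^1,\dots$ for the incumbents. For $0\le j\le n$, let $T_j\ge1$ be the index of the first incumbent with $t>ja$. Define
$$V_j=\Big\{T_{j+1}<\infty,\ \ f^{(j)}(x^{T_{j+1}})>\min_{r<T_j}f^{(j)}(x^r)+a\Big\}.$$
On the objective $f^{(j)}$, this event violates safety. Therefore $\mathbb P_j(V_j)\le0.1$.

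**Step 5: on $\mathcal G$, at least half of the events $V_j$ occur.** By (8), all $T_j$ are finite. Let $s_j=t(x^{T_{j+1}})-ja$. Step 3 gives $a<s_j\le\ell$.

Let $\mu_r=\min_{q\le r}f(x^q)$. Before index $T_j$, the $j$th bump vanishes at all incumbents. At index $T_{j+1}$,
$$f^{(j)}(x^{T_{j+1}})\ge\mu_{T_{j+1}}+75s_j .$$
Since $s_j>a$, the event $V_j$ can fail only if
$$\mu_{T_j-1}-\mu_{T_{j+1}}>74s_j.\tag{10}$$

Let $r_1<\dots<r_p$ be the distinct values among $T_1,\dots,T_n$, and put $r_{-1}=r_0=0$. Fix $q$ and consider the indices $j$ with $T_{j+1}=r_q$. Each has $T_j-1\ge r_{q-2}$. Their values $s_j$ exceed $a$ and are spaced $a$ apart. So at most $(\mu_{r_{q-2}}-\mu_{r_q})/(74a)$ of them satisfy (10).

Step 3 and the bound $f\ge-t-k$ give $\mu_{T_n}\ge-(k^2+14k+a)\ge-9k^2$. Also $\mu_0\le0$. Summing over $q$, the number of failing indices is at most
$$\frac{2(\mu_0-\mu_{T_n})}{74a}\le\frac{18k^2}{74a}<\frac n2 .$$
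Consequently,
$$\frac1n\sum_j\big(\mathbb P(V_j)-\mathbb P_j(V_j)\big)\ge\frac{0.79}2-0.1>\frac14.\tag{11}$$

**Step 6: information.** The event $V_j$ is determined by the keys and the history stopped when $x^{T_{j+1}}$ is accepted, or at the end of the run if that never happens. Let $I_j$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_j)$ restricted to these variables. Pinsker's inequality, Jensen's inequality and (11) give $\frac1n\sum_jI_j\ge1/8$.

We bound the same average from above by the chain rule, conditioning on the keys.

- A training answer differs between $f$ and $f^{(j)}$ only in the mean of its Gaussian coordinate, and by at most $150$. Before the stopping time, it differs only if the incumbent has $ja<t\le(j+1)a$. These intervals are disjoint. Each training rollout therefore contributes at most $C/N_0$ to $\sum_jI_j$.
- An evaluation mean differs by at most $150\ell$, and an evaluated point lies in the support of at most $4\ell/a$ bumps. Each evaluation therefore contributes at most $C\ell^3/(aM_0)$ to $\sum_jI_j$.

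Thus
$$\frac18\le\frac Cn\Big(\frac N{N_0}+\frac{\ell^3M}{aM_0}\Big).$$
Substituting $n\ge k^2/(2a)$ and $\ell\le13(k+a)$ proves (3). Together with B.2, this proves Theorem 2. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

For the upper bound, set $k=\max\{1,C\Lambda^2M_0/M\}$. Use Algorithm 1 if $k\le\sqrt\kappa$, and the evaluation-free variant otherwise. Theorem 1 gives
$$N^\star(M)\le C\Lambda N_0\min\{\kappa,k^2\}\le C\Lambda^5N_0S(M).$$

For the lower bound, take $a=1$. Since $(k+1)^3/k^2\le4k$ for $k\ge2$, inequality (3) gives
$$\frac N{k^2N_0}+\frac{4kM}{M_0}\ge c.$$
Set $k=\lfloor c'\min\{\sqrt\kappa,M_0/M\}\rfloor$ with $c'=c/8$. If $k\ge2$, the second term is at most $c/2$, so $N\ge ck^2N_0/2=\Omega(N_0S(M))$. If $k<2$, then $S(M)=O(1)$ and the bound $N\ge cN_0$ suffices. This proves Theorem 3.

For the corollary, take the largest admissible $k$ in (3). Then $k\asymp\epsilon^{-1/2}$ and $a\asymp1+\alpha/\epsilon^2\lesssim1/\epsilon$. Inequality (3) forces either $N\gtrsim\epsilon^{-3}/a$ or
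$$M\gtrsim\min\{\epsilon^{-7/2},\ \epsilon^{-5}/a^3\}\gtrsim\epsilon^{-3}/a.$$
This is the stated lower bound. At $\alpha=0$, the evaluation-free variant matches it up to a logarithm. ∎

### B.5 Exact Comparisons (Proof of Theorem 4)

Write $\theta=(t,v)\in\mathbb R\times\mathbb R^d$ and set
$$J(t,v)=\phi(t)-\frac\mu2\|v\|^2,\qquad \phi(t)=-\frac{64\epsilon}{D^2}\Big(t-\frac D4\Big)^2,\qquad \mu=\frac L4 .$$
For $\kappa\ge128$, this function is $L$-smooth and satisfies Assumption 1. An $\epsilon$-optimal point has $t\ge D/8$. On $[0,D/8]$ we have $\phi'\in[G/2,G]$, where $G=32\epsilon/D$.

Divide the $t$-axis into layers $[jw,(j+1)w)$ of width $w=2G/\mu$. In odd layers the gradient has no noise. In even layers the noise is $\pm\sigma e_i$ in the $v$-coordinates, with uniform sign and uniform index $i$.

For a budget $N$, take $d\ge100N^2$. With probability at least $0.99$, all sampled indices are distinct. On this event, the noise in a batch of size $n$ in an even layer is orthogonal to $v$ and has squared norm $\sigma^2/n$.

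Let $E=\frac\mu2\|v\|^2$. A step of size $\eta\le1/(2\mu)$ gives
$$t'=t+\eta\phi'(t),\qquad E'=(1-\eta\mu)^2E+\frac{\mu\eta^2\sigma^2}{2n}\,\mathbf 1\{\text{even layer}\}.$$
For $t\in[0,D/8]$, monotonicity requires $E'-E\le\eta G^2$.

Each such step advances $t$ by at most $w/4$. Consider a layer inside $[0,D/8]$ that the method crosses. The steps starting in it advance $t$ by between $3w/4$ and $5w/4$ in total. Their sizes therefore satisfy
$$\frac3{2\mu}\le\sum\eta\le\frac5\mu .$$

It follows that $E$ grows by at most $5G^2/\mu$ during an even layer. Across an odd layer it is multiplied by at most $e^{-3}<1/2$. Starting from $E=0$, induction gives $E\le10G^2/\mu$ throughout these layers.

Every step in an even layer thus satisfies
$$\frac{\mu\eta^2\sigma^2}{2n}\le\eta G^2+2\eta\mu E\le21\eta G^2,\qquad\text{so}\qquad n\ge\frac{\mu\eta\sigma^2}{42G^2}.$$
Crossing one even layer costs at least $\sigma^2/(28G^2)=\Omega(N_0)$ training rollouts. The interval $[0,D/8]$ contains $\lfloor\kappa/2048\rfloor$ complete layers, at least half of them even. Reaching an $\epsilon$-optimal point therefore costs $\Omega(\kappa N_0)$. ∎

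### B.6 The Softmax Trap (Proof of Proposition 1)

We show that the policy always has the form $\pi=(p,1-2p,p)$ with $0<p\le1/20$. Its return is then $J=0.9-0.8p\in[0.86,0.9)$.

Sampling arm $i$ proposes adding $\eta r_i(e_i-\pi)$ to the logits. Arm 3 changes nothing. Arm 2 preserves the form and does not increase $p$.

Arm 1 multiplies the odds of arms 1 and 3 against arm 2 by $e^{\eta(2-3p)}$ and $e^{\eta(1-3p)}$ respectively. The change in return has the sign of
$$\big(e^{\eta(2-3p)}-1\big)(1-J)-\big(e^{\eta(1-3p)}-1\big)J.$$
For $0<\eta\le1/2$, this is at most $3.5\eta\cdot0.14-0.85\eta\cdot0.86<0$. Every nonzero update produced by the best arm is therefore rejected, and the form is preserved. ∎
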